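# Moderate deviations importance sampling for stochastic recursive equations by online learning of the tilt

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider deviations of $\kappa$ standard deviations, $1\ll\kappa\ll\sqrt n$, for a stochastic recursion with $n$ steps. Given an optimal subsolution, the importance sampling theorem of Dupuis and Johnson controls the second moment up to a factor $e^{o(\kappa^2)}$. We construct a scheme that needs no subsolution and does not depend on the terminal cost. Under their assumptions it attains the best decay rate their theorem can give, and the corresponding rate for every moment. Suppose also that the drift has a Lipschitz derivative, that the noise is nondegenerate along the limit path and depends on the state with smoothness $s\in[1,2]$, and that the terminal cost satisfies an interior ball condition. Then every relative moment is at most $\kappa^C\exp\{C(\kappa^4/n^s)^{1/(2+s)}\}$. For $s=2$ this is polynomial in $\kappa$ over the whole moderate range, whereas on a smooth example their schemes, run with the optimal affine subsolution, lose a factor of order $\exp\{c\kappa^4/n\}$ or more. The order of our exponent is minimax optimal among schemes that consult the noise law only on the limit path and near the states they have visited.

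*Keywords:* Moderate deviations; importance sampling; relative error; online gradient method; minimax lower bound

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10

## 1. Introduction

The number of copies of an unbiased estimator $r$ needed for a given relative accuracy is governed by $\mathbb Er^2/(\mathbb Er)^2$. The usual guarantee in rare event simulation is that the logarithm of this ratio is negligible compared with the logarithm of the probability. Two schemes with this guarantee can still require very different sample sizes.

We study this gap for the $\mathbb R^d$-valued recursion
$$X_{i+1}=X_i+\frac1n b(X_i)+\frac1n u_i(X_i),\qquad X_0=x_0,\quad 0\le i<n, \tag{1.1}$$
driven by independent and identically distributed centered random vector fields $u_i$. The time horizon is normalized to $1$. Let $x_i$ solve (1.1) without noise, and for a scaling $a(n)$ put
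$$\kappa\doteq\frac1{a(n)},\qquad \varepsilon\doteq\frac{\kappa}{\sqrt n},\qquad Y\doteq\frac{X_n-x_n}{\varepsilon}.$$
The moderate deviations regime [5] is $\kappa\to\infty$, $\varepsilon\to0$. The quantity to be estimated is $\mathbb Ee^{-\kappa^2G(Y)}$. Probabilities correspond to costs $G$ with values in $\{0,\infty\}$.

A fixed exponential tilt can fail badly [9], and Dupuis and Wang [7] showed how to design feedback tilts from subsolutions of a Hamilton–Jacobi–Bellman equation. Dupuis and Johnson brought this method to the moderate regime. Their main result [6, Theorem 3.1] says that the standard and corrected schemes built from a subsolution $U$ satisfy
$$\liminf_{n\to\infty}-\kappa^{-2}\log\mathbb Er^2\ \ge\ U(0,0)+V(0,0), \tag{1.2}$$
where $V\ge U$ is the value function of the limiting linear-quadratic problem. Results on the same logarithmic scale have since been proved for slow–fast diffusions [13] and reaction–diffusion equations [8].

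Our scheme starts each trajectory with no tilt. After each step it moves the tilt in the direction that makes the increment just drawn more likely. We prove three things.

- Under the assumptions of [6], the $p$th moment decays at rate at least $pV(0,0)$, for all $p\ge1$ and all lower semicontinuous $G$ that are bounded below (Theorem 3.2). One sampling distribution serves every $G$.
- Under a nondegeneracy condition and a smoothness condition of order $s\in[1,2]$ on the model, and an interior ball condition on $G$,
$$\frac{\mathbb Er^p}{(\mathbb Er)^p}\le\kappa^C\exp\Big\{C\Big(\frac{\kappa^4}{n^s}\Big)^{1/(2+s)}\Big\} \tag{1.3}$$
once $\kappa$ is large and $\varepsilon$ is small (Theorem 3.1). For $s=2$ the bound is polynomial in $\kappa$. By contrast, on a smooth example both schemes of [6], run with the optimal affine subsolution, have relative second moment at least $c\,e^{c\kappa^4/n}$ (Proposition 5.1).
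- The exponential factor in (1.3) is unavoidable, in the worst case over models, for every *local* scheme. This class contains our scheme and those of [6]. A power of $\kappa$ is unavoidable for schemes that do not depend on $G$ (Theorem 3.3).

Estimates beyond the logarithmic scale are known in other settings. They include vanishing relative error and asymptotic expansions for small noise diffusions with suitably smooth value functions [15], [16], bounded relative error for sums of independent variables [2], and sharp results for smooth events of a Gaussian vector of fixed dimension [12]. Where they apply, these can give smaller errors than (1.3), and we do not obtain bounded relative error. They rely on solving a large deviations problem, and they do not cover (1.1) with general state-dependent noise.

Several ingredients are borrowed. Mixtures of tilts that serve many events at once appear in [3] and [4]. Our update is the online gradient method [17], with step sizes adapted from [11] and a transport step in the manner of Hall and Willett [10]. Lemma 6.1 is a variant of the regret calculations in those papers. Cube-root regret against moving comparators is familiar in online learning [1], as is the use of pathwise regret bounds to prove probability inequalities [14]. The main additional step here is to match every path with a sequence of tilts that the learner can track and whose cost controls a small ball probability of the true process.

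Section 2 gives the assumptions. Section 3 presents the scheme and states the results. Section 4 constructs the comparison tilts. Section 5 contains the examples that yield the lower bounds, and Section 6 proves the upper bounds.

## 2. Preliminaries

Let $\mu(\cdot\mid x)$ be the law of $u_i(x)$, let $A(x)$ be its covariance matrix, and set
$$H_c(x,\alpha)\doteq\log\int e^{\langle\alpha,u\rangle}\mu(du\mid x).$$
We write $\mathbb P$ for the law of (1.1), and $X^0$ for the solution of $\dot X^0=b(X^0)$, $X^0(0)=x_0$. The first condition is that of [6] and is assumed throughout.

**Condition 2.1.** There are $\lambda>0$ and $K_{\rm mgf},K_b<\infty$ such that

- $H_c(x,\alpha)\le K_{\rm mgf}$ for all $x$ and all $|\alpha|\le\lambda$;
- $x\mapsto\mu(\cdot\mid x)$ is weakly continuous;
- $b$ is $C^1$, with $|b|\le K_b$ and $\|Db\|\le K_b$.

The quantitative bound uses a second condition, indexed by $s\in[1,2]$.

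**Condition 2.2.** There is $K<\infty$ such that, for all $x,x'$ and $|\alpha|\le\lambda/2$,

- $\|Db(x)-Db(x')\|\le K|x-x'|$ and $|D_\alpha H_c(x,\alpha)-D_\alpha H_c(x',\alpha)|\le K|\alpha||x-x'|$;
- $A(X^0(t))\ge K^{-1}I$ for $t\in[0,1]$;
- if $s>1$, then $H_c$ is differentiable in $x$ and $|D_xH_c(x,\alpha)-D_xH_c(x',\alpha)|\le K|\alpha|^2|x-x'|^{s-1}$.

For example, the requirements on the noise hold if $u_i(x)=\Sigma(x)\zeta_i$, where $\zeta_i$ is centered with a nonsingular covariance and an exponential moment, and $\Sigma$ is bounded, Lipschitz, invertible along $X^0$ and, if $s>1$, has an $(s-1)$-Hölder derivative. Lattice noise is allowed.

**Definition 2.1.** A Borel function $G:\mathbb R^d\to(-\infty,\infty]$ is *regular* if it is bounded below, is finite at some point $y_0$, and satisfies the following interior ball condition. For each $\rho$ there is $K_\rho$ such that, whenever $|y|\le\rho$, $G(y)<\infty$ and $0<t\le1/K_\rho$, there is $y'$ with
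$$|y'-y|\le K_\rho t\qquad\text{and}\qquad \sup_{|z-y'|\le t}G(z)\le G(y)+K_\rho t .$$

Examples are $G=g+\infty\mathbf 1_{B^c}$, with $g$ locally Lipschitz and bounded below, and $B$ a finite union of convex sets with nonempty interiors or the closure of a Lipschitz domain. No assumption is made on the number or nondegeneracy of the most likely points.

Let $\Phi(t)$ solve $\dot\Phi=-\Phi\,Db(X^0)$ with $\Phi(1)=I$, and put $\Gamma\doteq\int_0^1\Phi(t)A(X^0(t))\Phi(t)^\top dt$. By [6, Theorem 4.2], the constant in (1.2) is
$$V(0,0)=\inf_y\{G(y)+J(y)\},\qquad J(y)\doteq\sup_{q\in\mathbb R^d}\{\langle q,y\rangle-\tfrac12\langle q,\Gamma q\rangle\}. \tag{2.1}$$

We use coordinates that remove the linear part of the drift. Define
$$\Phi_n\doteq I,\qquad\Phi_i\doteq\Phi_{i+1}\big(I+Db(x_i)/n\big),\qquad Z_i\doteq\Phi_i(X_i-x_i).$$
For $n\ge2K_b$, the norms of $\Phi_i$ and $\Phi_i^{-1}$ are at most $e^{2K_b}$. We have $Z_0=0$ and $Z_n=\varepsilon Y$. With $\tilde b_i(x)\doteq b(x)-b(x_i)-Db(x_i)(x-x_i)$,
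$$\xi_i\doteq n(Z_{i+1}-Z_i)=\Phi_{i+1}\big(\tilde b_i(X_i)+u_i(X_i)\big).$$
Given $Z_i=z$, the log moment-generating function of $\xi_i$ is
$$H_i(z,\alpha)\doteq\langle\Phi_{i+1}^\top\alpha,\tilde b_i(x)\rangle+H_c(x,\Phi_{i+1}^\top\alpha),\qquad x=x_i+\Phi_i^{-1}z .$$
To *use the tilt $\alpha$* at step $i$ is to multiply the conditional law of $\xi_i$ by $e^{\ell_i(\alpha)}$, where
$$\ell_i(\alpha)\doteq\langle\alpha,\xi_i\rangle-H_i(Z_i,\alpha).$$
This is the ordinary exponential tilt of $\mu(\cdot\mid X_i)$ with parameter $\Phi_{i+1}^\top\alpha$. Finally, set
$$F_i\doteq0\quad\text{if }s=1,\qquad F_i(z,\alpha)\doteq D_zH_i(z,\alpha)\quad\text{if }s>1 .$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $\kappa$, $i$ or the path.

**Lemma 2.1.** *There is $\lambda_0>0$ such that the following hold for large $n$, all $z,z'$, and $|\alpha|,|\alpha'|\le\lambda_0$.*

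(a) *We have $0\le D^2_\alpha H_i(z,\alpha)\le CI$ and $|D_\alpha H_i(z,\alpha)|\le C(|z|+|\alpha|)$. Under the tilt $\alpha$, the vector $g=\xi_i-D_\alpha H_i(Z_i,\alpha)$ is conditionally centered, and $|g|^2e^{\lambda_0|g|}$ has conditional mean at most $C$.*

(b) *Under Condition 2.2, with $\gamma_0\doteq e^{-4K_b}/(8K)$,*
$$D^2_\alpha H_i(z,\alpha)\ge4\gamma_0I\quad\text{if }|z|\le\lambda_0, \tag{2.2}$$
$$|D_\alpha H_i(z,0)|\le C|z|^2,\qquad|D_\alpha H_i(z,\alpha)-D_\alpha H_i(z',\alpha)|\le C|z-z'|, \tag{2.3}$$
$$|H_i(z,\alpha)-H_i(z',\alpha)|\le C|\alpha|(|\alpha|+|z|+|z'|)|z-z'|, \tag{2.4}$$
$$F_i(z,0)=0,\qquad|F_i(z,\alpha)-F_i(z,\alpha')|\le C(\min\{|z|,1\}+|\alpha|+|\alpha'|)|\alpha-\alpha'|, \tag{2.5}$$
$$|F_i(z,\alpha)-F_i(z',\alpha)|\le C\big(|\alpha|^2|z-z'|^{s-1}+|\alpha||z-z'|\big). \tag{2.6}$$

*Proof.* Condition 2.1 gives $\sup_x\int e^{c|u|}\mu(du\mid x)<\infty$, and $H_c\ge0$ by centering. For small $\alpha$ the tilted laws therefore have a uniformly bounded exponential moment, and the second and third $\alpha$-derivatives of $H_c$ are uniformly bounded. Together with $|\tilde b_i(x)|\le2K_b|x-x_i|$, this gives (a).

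Letting $\alpha\to0$ in the first part of Condition 2.2 shows that $A$ is Lipschitz. Since $|x_i-X^0(i/n)|\le C/n$, we get $D_\alpha^2H_c\ge(2K)^{-1}I$ in a fixed neighborhood of $(x_i,0)$, and (2.2) follows. Integrating the same assumption along a segment shows that $H_c(\cdot,\alpha)-H_c(\cdot,\alpha')$ has Lipschitz constant at most $K(|\alpha|+|\alpha'|)|\alpha-\alpha'|$. Also $D\tilde b_i$ is Lipschitz and $\|D\tilde b_i(x)\|\le C\min\{|x-x_i|,1\}$. Inserting these facts and the last part of Condition 2.2 into the definition of $H_i$ gives (2.3)–(2.6). □

## 3. Online learning and importance sampling

### 3.1. The scheme

Fix $s\in[1,2]$ and $\gamma>0$. If $s>1$ we assume Condition 2.2, so that $F_i$ is defined. Put
$$m\doteq\log\kappa+\Big(\frac{\kappa^4}{n^s}\Big)^{1/(2+s)},\qquad N_i\doteq\min\Big\{\frac nm,\ i+\varepsilon^{-2}\Big\},\qquad R\doteq\min\{m^{1/4},\varepsilon^{-1/2}\}.$$
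Let $\Pi$ be the projection onto the ball $\mathbb B\doteq\{\alpha:|\alpha|\le R\varepsilon\}$. Its radius is at most $\sqrt\varepsilon$, so Lemma 2.1 applies on $\mathbb B$ when $\varepsilon$ is small.

**Construction 3.1.** Start with $\tilde\theta_0=0$. For $i=0,\dots,n-1$:

1. Set $\theta_i\doteq\Pi\big(\tilde\theta_i-F_i(Z_i,\tilde\theta_i)/n\big)$.
2. Draw $\xi_i$, and hence $X_{i+1}$, using the tilt $\theta_i$.
3. Set $g_i\doteq\xi_i-D_\alpha H_i(Z_i,\theta_i)$ and $\tilde\theta_{i+1}\doteq\Pi\big(\theta_i+g_i/(\gamma N_i)\big)$.

Let $Q$ be the resulting law of the path, and define
$$\Lambda\doteq\frac{d\mathbb P}{dQ}=\exp\Big\{-\sum_{i=0}^{n-1}\ell_i(\theta_i)\Big\},\qquad r\doteq e^{-\kappa^2G(Y)}\Lambda .$$

The estimator $r$ is unbiased. Apart from the $n$ tilted draws, a sample requires $O(n)$ evaluations of the coefficients and their first derivatives. For $s=1$, Step 1 does nothing and no $x$-derivative of $H_c$ is used.

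For large $\kappa$ and small $\varepsilon$ we have $1\le m\le\log\kappa+\kappa^{2/3}\le\kappa$. Hence $N_0=\varepsilon^{-2}$, and
$$0\le N_i-N_{i-1}\le1,\qquad\sum_{i=0}^nN_i^{-1}\le Cm,\qquad\sum_{i=0}^nN_i^{-2}\le C\varepsilon^2 . \tag{3.1}$$
The second term of $m$ is chosen so that
$$\varepsilon^2\le m^2t_*^{2-s},\qquad\text{where }t_*\doteq(nm)^{-1/2}. \tag{3.2}$$

### 3.2. Performance

The next two theorems are proved in Section 6.

**Theorem 3.1.** *Assume Conditions 2.1 and 2.2 with $s\in[1,2]$, and let $0<\gamma\le\gamma_0$. Let $G$ be regular and $p\ge1$. There are $C<\infty$ and $\varepsilon_0>0$ such that, whenever $1/\varepsilon_0\le\kappa\le\varepsilon_0\sqrt n$, the estimator of Construction 3.1 satisfies*
$$\frac{\mathbb E_Qr^p}{(\mathbb E_Qr)^p}\le e^{Cm}=\kappa^C\exp\Big\{C\Big(\frac{\kappa^4}{n^s}\Big)^{1/(2+s)}\Big\}.$$
*The constants depend only on $d,s,p,\gamma$, the constants in the two conditions, the numbers $K_\rho$, and upper bounds for $-\inf G$, $|y_0|$ and $G(y_0)$.*

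The theorem allows $\varepsilon$ to be a small fixed number. It therefore also covers an initial part of the large deviations regime, where the bound is $n^C\exp\{Cn^{(2-s)/(2+s)}\}=e^{o(n)}$.

**Theorem 3.2.** *Assume only Condition 2.1, and let $G$ be lower semicontinuous and bounded below. Use Construction 3.1 with $s=1$ and any $\gamma>0$. If $a(n)\to0$ and $a(n)\sqrt n\to\infty$, then for every $p\ge1$*
$$\liminf_{n\to\infty}-a(n)^2\log\mathbb E_Qr^p\ge pV(0,0).$$

### 3.3. Local schemes

A lower bound must restrict what a scheme can use, since the zero-variance change of measure always exists. Fix $n$, $\kappa$ and $G$. A *scheme* assigns to each model a sequence of conditional laws for $X_{i+1}$ given $X_0,\dots,X_i$. The resulting law $Q$ must dominate the measure $e^{-\kappa^2G(Y)}\mathbb P$, and the estimator $r$ is the corresponding density.

**Definition 3.1.** A scheme is *local* if, for every history $X_0,\dots,X_i$, it prescribes the same conditional law in any two models that have the same $x_0$ and $b$, and whose kernels $\mu$ agree on the curve $X^0$ and on a neighborhood of $\{X_0,\dots,X_i\}$.

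A local scheme may use the whole Gaussian approximation, unlimited memory and computation, and all derivatives of the kernel at visited states. It need not use exponential tilts. Construction 3.1 is local. So are both constructions of [6] when the subsolution is chosen from $G$ and the limiting linear-quadratic problem.

Let $\mathcal G_s$ be the following class of models, with coordinates written as $x^{(j)}$. We take $d=3$, $x_0=0$, a constant drift with $|b|\le1$, and
$$\mu(\cdot\mid x)=N\big(0,\operatorname{diag}(1,1,1-v(x))\big).$$
Here $v$ is a smooth function of $(x^{(1)},x^{(2)})$ with $|v|\le\frac12$ and $|Dv|\le1$. If $s>1$ we also require $|Dv(x)-Dv(x')|\le|x-x'|^{s-1}$. Let $G_\vartheta(y)\doteq\infty\mathbf 1\{y^{(3)}<\vartheta\}$, so that the quantity estimated is $\mathbb P\{Y^{(3)}\ge\vartheta\}$. Theorem 3.1 holds uniformly over $\mathcal G_s$ and $\vartheta\in[1,2]$.

**Theorem 3.3.** *Let $s\in[1,2]$. There is $c>0$ such that the following hold for $1\le\kappa\le\sqrt n$.*

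(a) *For every local scheme for $G_1$ there is a model in $\mathcal G_s$, which may depend on $n$ and $\kappa$, with*
$$\frac{\mathbb E_Qr^2}{(\mathbb E_Qr)^2}\ge c\exp\Big\{c\Big(\frac{\kappa^4}{n^s}\Big)^{1/(2+s)}\Big\}.$$

(b) *If $v=0$ and the same $Q$ is used for all $G_\vartheta$, then this ratio is at least $c\kappa^2$ for some $\vartheta\in[1,2]$.*

The proof is in Section 5.2. Together, Theorems 3.1 and 3.3 show that for local schemes that do not depend on $G$, the minimax value of $\log[\mathbb E_Qr^2/(\mathbb E_Qr)^2]$ over $\mathcal G_s$ and $\vartheta\in[1,2]$ has exact order $m$, for large $\kappa$ and small $\varepsilon$.

## 4. Constructing comparison tilts

Condition 2.2 is assumed in this section, with $\kappa$ large and $\varepsilon$ small. The arguments are deterministic. The tilts constructed here are used only in the analysis.

For a sequence $\alpha=(\alpha_0,\dots,\alpha_{n-1})$ of small tilts, define its mean path $h$, its cost $\mathcal I(\alpha)$, and its defect $\psi$ in the adjoint equation by
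$$h_0\doteq0,\qquad h_{i+1}\doteq h_i+\frac1nD_\alpha H_i(h_i,\alpha_i),$$
$$\mathcal I(\alpha)\doteq\sum_{i=0}^{n-1}\big[n\langle\alpha_i,h_{i+1}-h_i\rangle-H_i(h_i,\alpha_i)\big],\qquad\psi_i\doteq n(\alpha_{i-1}-\alpha_i)-F_i(h_i,\alpha_i).$$
For any path $Z$ with $Z_0=0$, put $e_i\doteq Z_i-h_i$ and
$$\Delta_i\doteq H_i(Z_i,\alpha_i)-H_i(h_i,\alpha_i)-\langle F_i(h_i,\alpha_i),e_i\rangle .$$
Summation by parts gives
$$\sum_{i=0}^{n-1}\ell_i(\alpha_i)=\mathcal I(\alpha)+n\langle\alpha_{n-1},e_n\rangle+\sum_{i=1}^{n-1}\big[\langle\psi_i,e_i\rangle-\Delta_i\big]. \tag{4.1}$$

Suppose that $|\alpha_i|,|h_i|\le D\varepsilon$ for a constant $D$. By (2.4) if $s=1$, and by (2.6) if $s>1$,
$$|\Delta_i|\le C\big(\varepsilon^2|e_i|^s+\varepsilon|e_i|^2\big), \tag{4.2}$$
with $C$ depending on $D$. If also $|Z_i|\le D\varepsilon$, then (2.4)–(2.6) and (4.2) provide $L=L(D)$ such that
$$|F_i(h_i,\alpha_i)|\le L\varepsilon^2,\qquad|F_i(Z_i,\alpha_i)-F_i(h_i,\alpha_i)|\le\omega(|e_i|),\qquad|\Delta_i|\le|e_i|\,\omega(|e_i|). \tag{4.3}$$
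Here $\omega(t)\doteq L\min\{\varepsilon^2,\ \varepsilon^2t^{s-1}+\varepsilon t\}$, which is read as the constant $L\varepsilon^2$ when $s=1$.

Let $\mathcal T_\rho$ be the set of paths with $\max_i|Z_i|\le\rho\varepsilon$.

**Lemma 4.1.** *For each $\rho\ge1$ there is $D\ge\rho$ such that the following holds for small $\varepsilon$. For every path in $\mathcal T_\rho$ and every $|y|\le\rho$, there is a sequence $\alpha$ with*
$$|\alpha_i|,|h_i|\le D\varepsilon,\qquad h_n=\varepsilon y,\qquad|\psi_i|\le2\omega(|e_i|),$$
*and*
$$\sum_{i=0}^{n-1}\ell_i(\alpha_i)\ge\mathcal I(\alpha)-D\kappa^2|Y-y|+\sum_{i=1}^{n-1}|e_i|\,\omega(|e_i|). \tag{4.4}$$

*Proof.* Put $k=\rho/\gamma_0$, and let $\mathcal A$ be the set of sequences with all $|\alpha_i|\le2k\varepsilon$. By Lemma 2.1(a) and Gronwall's inequality, there is $D\ge\max\{\rho,2k\}$ with $|h_i|\le D\varepsilon$ for all $\alpha\in\mathcal A$. This fixes $L$ and $\omega$.

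Let $\Pi_1$ be the projection onto the closed unit ball $\mathbb B_1$. For $\alpha\in\mathcal A$ and $\beta=(\beta_1,\dots,\beta_n)\in\mathbb B_1^n$, compute $h$ and $e$ from $\alpha$ and set
$$\alpha_i'=k\varepsilon\beta_n+\frac1n\sum_{j=i+1}^{n-1}\big[F_j(h_j,\alpha_j)+2\omega(|e_j|)\beta_j\big],$$
$$\beta_j'=\Pi_1(\beta_j+e_j)\quad(j<n),\qquad\beta_n'=\Pi_1(\beta_n+\varepsilon y-h_n).$$
By (4.3), $|\alpha_i'-k\varepsilon\beta_n|\le3L\varepsilon^2$. For small $\varepsilon$ this is therefore a continuous map of $\mathcal A\times\mathbb B_1^n$ into itself, and Brouwer's theorem gives a fixed point $(\alpha,\beta)$.

The relation $\beta_j=\Pi_1(\beta_j+e_j)$ means that either $e_j=0$ or $\beta_j=e_j/|e_j|$. Thus, for $1\le i<n$,
$$\psi_i=2\omega(|e_i|)\beta_i,\qquad\langle\psi_i,e_i\rangle=2|e_i|\,\omega(|e_i|).$$

Suppose that $h_n\ne\varepsilon y$. Then $\beta_n$ is the unit vector in the direction of $\varepsilon y-h_n$, so $\langle\beta_n,h_n\rangle<\rho\varepsilon$. On the other hand, (2.2), (2.3) and $|\alpha_i-k\varepsilon\beta_n|\le3L\varepsilon^2$ give
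$$\langle\beta_n,D_\alpha H_i(h_i,\alpha_i)\rangle\ge4\gamma_0k\varepsilon-C\varepsilon^2>\rho\varepsilon$$
for all $i$. Since $h_n$ is the average of the vectors $D_\alpha H_i(h_i,\alpha_i)$, this is a contradiction.

Hence $e_n=\varepsilon(Y-y)$, and (4.4) follows from (4.1) and (4.3). □

The last sum in (4.4) is a surplus. The next lemma shows that it pays for the defect of $\alpha$, up to a total error of order $m$.

**Lemma 4.2.** *Given $L$ and $C_1$, there is $C$ such that, for small $\varepsilon$ and all $t\ge0$,*
$$C_1m^{-2}\omega(t)^2\le t\,\omega(t)+Cm/n .$$

*Proof.* There is nothing to prove if $C_1\omega(t)\le m^2t$. Otherwise it suffices to show that $\omega(t)\le Cm^2t_*$, because $m^2t_*^2=m/n$.

For $s=1$ this is (3.2). For $s>1$, the inequality $m^2t<C_1\omega(t)$ forces $t>0$ and, when $C_1L\varepsilon\le\frac12$,
$$t^{2-s}<2C_1L\varepsilon^2/m^2 .$$
If $s=2$ this is impossible for small $\varepsilon$. If $s<2$, then (3.2) gives $t\le Ct_*$, and a second use of (3.2) gives $\omega(t)\le Cm^2t_*$. □

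## 5. Examples

For a model in $\mathcal G_s$, put $\bar v\doteq n^{-1}\sum_{i<n}v(X_i)$. Given the paths of the first two coordinates, $Y^{(3)}$ is centered normal with variance $(1-\bar v)/\kappa^2$. Let $\pi$ be the conditional probability of $\{Y^{(3)}\ge1\}$. For $\kappa\ge1$, the Gaussian tail bounds give
$$c\le\pi\,\kappa\exp\Big\{\frac{\kappa^2}{2(1-\bar v)}\Big\}\le C. \tag{5.1}$$
In both examples, $X_i^{(2)}=W(i/n)/\sqrt n$ under $\mathbb P$, where $W$ is a standard Brownian motion independent of the first coordinate.

### 5.1. A smooth covariance and the subsolution schemes

Take $b=0$, $v(x)=\frac12\sin x^{(2)}$ and $G=G_1$. The function $U(t,y)=1-y^{(3)}-(1-t)/2$ is an affine solution of the kind constructed in [6, Section 4]. It satisfies $U(1,\cdot)\le G$ and $U(0,0)=V(0,0)=\frac12$, so it is optimal in (1.2).

**Proposition 5.1.** *For this model and subsolution, the standard and corrected schemes of [6] satisfy $\mathbb E_Qr^2/(\mathbb E_Qr)^2\ge c\,e^{c\kappa^4/n}$ for $\kappa\ge1$ and small $\varepsilon$.*

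*Proof.* The covariance is diagonal and $D_yU=(0,0,-1)$, so both schemes tilt only the third coordinate. The first two coordinates keep their law, and the conditional mean of $r$ given their paths is $\pi$. Thus $\mathbb E_Qr^2\ge\mathbb E\pi^2$. By (5.1) it suffices to bound $\mathbb Ee^{2\Psi}/(\mathbb Ee^\Psi)^2$ from below, where $\Psi=-\kappa^2\bar v/(2(1-\bar v))$.

The variable $S=-\frac{\kappa^2}{4n}\sum_{i<n}X_i^{(2)}$ is centered normal with variance $\varsigma^2\ge c\kappa^4/n$, and
$$|\Psi-S|\le C\varepsilon^2\,\frac1n\sum_{i<n}W(i/n)^2 .$$
By Jensen's inequality, $\mathbb Ee^{t|\Psi-S|}\le2$ for any fixed $t$ once $\varepsilon$ is small. Hölder's inequality with exponents $5/4$ and $5$ now gives
$$\mathbb Ee^\Psi\le C(\mathbb Ee^{5S/4})^{4/5}=Ce^{5\varsigma^2/8},\qquad\mathbb Ee^{2\Psi}\ge c(\mathbb Ee^{8S/5})^{5/4}=ce^{8\varsigma^2/5}.$$
The claim follows because $8/5>5/4$. □

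On the same example, Construction 3.1 gives at most $\kappa^C$ with $s=2$, and at most $\kappa^C\exp\{C(\kappa^4/n)^{1/3}\}$ with $s=1$.

### 5.2. An oscillating covariance and the proof of Theorem 3.3

For part (a) we place $M$ gates along the limit path. Each gate penalizes about half of the possible positions of the second coordinate, and a local scheme cannot know which half before it arrives.

*The models.* Let $\eta=1/100$. Choose smooth functions $\phi,\chi:\mathbb R\to[0,1]$ as follows. The function $\phi$ has period $2$, vanishes on $[0,1]$, and equals $1$ on $[1+\eta,2-\eta]$. The function $\chi$ vanishes outside $(0.2,0.8)$ and equals $1$ on $[0.3,0.7]$.

Choose $K_1\ge1$ so that any normal variable with variance at least $K_1/2$, taken modulo $2$, is within $\eta$ of uniform in total variation. Then choose $\delta\in(0,\frac12)$ with $\mathbb P\{\sup_{t\le K_1\delta}|W(t)|\ge\eta\}\le\eta$. Set
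$$M=\Big\lfloor c_0\Big(\frac{\kappa^4}{n^s}\Big)^{1/(2+s)}\Big\rfloor,\qquad l=\frac\delta M,\qquad t_k=\frac kM-l,\qquad\nu=\sqrt{K_1Mn},$$
where $c_0>0$ is small. The claim is trivial if $M=0$, so assume $M\ge1$. Since $\kappa^2\le n$, we have $M^3\le c_0^3n$. For small $c_0$, therefore,
$$nl\ge10,\qquad1/l\le\nu,\qquad nl^2/200\ge2M. \tag{5.2}$$

For $\sigma\in\{-1,1\}^M$, take $b=(1,0,0)$ and
$$v_\sigma(x)=c_1\nu^{-s}\sum_{k=1}^M\chi\Big(\frac{x^{(1)}-t_k}l\Big)\phi(\sigma_k\nu x^{(2)}).$$
The terms have disjoint supports. By (5.2), $|Dv_\sigma|\le Cc_1\nu^{1-s}$ and $\|D^2v_\sigma\|\le Cc_1\nu^{2-s}$. These models thus belong to $\mathcal G_s$ if $c_1$ is a small absolute constant. They all agree on the curve $X^0(t)=(t,0,0)$.

*Probabilities under the original law.* Let $\mathcal C$ be the event that $|X_i^{(1)}-i/n|\le l/10$ for all $i\le n$. It is independent of $W$, and
$$\mathbb P(\mathcal C^c)\le2e^{-nl^2/200}\le2^{-M}.$$

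Put $\widetilde W=\sqrt{K_1M}\,W$, so that $\nu X_i^{(2)}=\widetilde W(i/n)$. Let $O_k$ be the event that $\sigma_k\widetilde W(t)\in(0,1)$ modulo $2$ for all $t\in[t_k,k/M]$. Let $S_k$ be the event that $\phi(\sigma_k\widetilde W(t))=1$ on this interval. Given $W$ up to time $(k-1)/M$, the variable $\widetilde W(t_k)$ is normal with variance at least $K_1/2$. Each of $O_k$ and $S_k$ therefore has conditional probability at least $(1-4\eta)/2-2\eta=0.46$.

On $\mathcal C\cap S_k$ we have $v_\sigma(X_i)=c_1\nu^{-s}$ whenever $i/n\in[t_k+0.4l,\ t_k+0.6l]$. There are at least $nl/10$ such indices. Their contribution to $\kappa^2\bar v/2$ is at least
$$\frac{c_1\kappa^2\nu^{-s}l}{20}\ge\frac{c_1\delta K_1^{-s/2}}{20}\,c_0^{-(2+s)/2}\ge5$$
if $c_0$ is small. Conditioning successively on the blocks gives
$$\mathbb Ee^{-\kappa^2\bar v/2}\le(0.54+0.46e^{-5})^M+2^{-M}\le2(0.55)^M.$$
By (5.1) and $1/(1-\bar v)\ge1+\bar v$,
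$$\mathbb P_\sigma\{Y^{(3)}\ge1\}\le C\kappa^{-1}e^{-\kappa^2/2}(0.55)^M. \tag{5.3}$$

Let $i_k=\lceil nt_k\rceil$ and
$$B_\sigma=\mathcal C\cap\{\sigma_k\nu X_{i_k}^{(2)}\in(0,1)\text{ modulo }2\text{ for all }k\le M\}.$$
This event contains $\mathcal C\cap\bigcap_kO_k$, on which $\bar v=0$. Hence
$$\mathbb P_\sigma\big(\{Y^{(3)}\ge1\}\cap B_\sigma\big)\ge c\kappa^{-1}e^{-\kappa^2/2}(0.46)^M. \tag{5.4}$$

*Probabilities under a local scheme.* Let $Q_\sigma$ be the sampling law in model $\sigma$. Let $B_\sigma^k$ impose only those requirements of $B_\sigma$ that concern times $i\le i_k$, and let $B_\sigma^0$ be the whole space.

Consider histories with $|X_i^{(1)}-i/n|\le l/10$ for all $i\le i_k$. They stay in the open set $\{x^{(1)}<t_k+0.2l\}$, where $v_\sigma$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. By locality, the $Q_\sigma$-law of $(X_0,\dots,X_{i_k})$ restricted to such histories also depends only on these signs.

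Consequently $Q_\sigma(B_\sigma^k)$ depends only on $\sigma_1,\dots,\sigma_k$. The two choices of $\sigma_k$ give disjoint subsets of $B_\sigma^{k-1}$, measured by the same restricted law, so
$$\sum_{\sigma_k=\pm1}Q_\sigma(B_\sigma^k)\le Q_\sigma(B_\sigma^{k-1}).$$
By induction $\sum_\sigma Q_\sigma(B_\sigma)\le1$, and some $\sigma$ has $Q_\sigma(B_\sigma)\le2^{-M}$. In that model, the Cauchy–Schwarz inequality, (5.3) and (5.4) give
$$\frac{\mathbb E_Qr^2}{(\mathbb E_Qr)^2}\ge\frac{\mathbb P_\sigma(B_\sigma\mid Y^{(3)}\ge1)^2}{Q_\sigma(B_\sigma)}\ge c\Big(2\cdot\frac{0.46^2}{0.55^2}\Big)^M\ge c\,(1.3)^M .$$
This proves (a).

For (b), consider the disjoint events $\{\vartheta\le Y^{(3)}<\vartheta+\kappa^{-2}\}$ with $\vartheta=1+j\kappa^{-2}$ and $0\le j<\lfloor\kappa^2\rfloor$. One of them has $Q$-probability at most $1/\lfloor\kappa^2\rfloor$. Since $Y^{(3)}$ is $N(0,\kappa^{-2})$ under $\mathbb P$, that event has conditional probability at least $1-e^{-1}$ given $\{Y^{(3)}\ge\vartheta\}$. The same use of the Cauchy–Schwarz inequality completes the proof. □

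## 6. Proofs of Theorems 3.1 and 3.2

All statements in this section are for $\kappa$ sufficiently large and $\varepsilon$ sufficiently small, with thresholds depending on the constants that have been fixed. In particular, $R$ exceeds any fixed constant.

### 6.1. Regret

Define
$$\Xi\doteq\sum_{i=0}^{n-1}\langle g_i,\tilde\theta_{i+1}-\theta_i\rangle .$$

**Lemma 6.1.** (a) *For each fixed $t\ge0$, $\mathbb E_Qe^{t\Xi}\le e^{Ctm}$.*

(b) *For every path and every $\alpha\in\mathbb B$,*
$$\log\Lambda\le-\sum_{i=0}^{n-1}\ell_i(\alpha)+\Xi+C\kappa^2/\sqrt m .$$

(c) *Assume Condition 2.2 and $\gamma\le\gamma_0$, and fix $D$. If $|Z_i|,|\alpha_i|\le D\varepsilon$ for all $i$, then*
$$\log\Lambda\le-\sum_{i=0}^{n-1}\ell_i(\alpha_i)+\Xi+C+\frac C{m^2}\sum_{i=1}^{n-1}|\varphi_i|^2,\qquad\varphi_i\doteq n(\alpha_{i-1}-\alpha_i)-F_i(Z_i,\alpha_i).$$

*Proof.* The $i$th term $\Xi_i$ of $\Xi$ lies between $0$ and $\min\{|g_i|^2/(\gamma N_i),\ 2R\varepsilon|g_i|\}$. Hence
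$$e^{t\Xi_i}\le1+t(\gamma N_i)^{-1}|g_i|^2e^{2tR\varepsilon|g_i|}.$$
By Lemma 2.1(a), the conditional mean of the right side under $Q$ is at most $1+Ct/N_i$. Now (3.1) gives (a).

For any sequence $\alpha_i\in\mathbb B$, put $d_i=|\alpha_i-\theta_i|$ and $\tilde d_i=|\alpha_{i-1}-\tilde\theta_i|$. The variational inequality for the projection in Step 3 gives
$$\langle g_i,\alpha_i-\tilde\theta_{i+1}\rangle\le\gamma N_i\langle\tilde\theta_{i+1}-\theta_i,\alpha_i-\tilde\theta_{i+1}\rangle\le\frac{\gamma N_i}2\big(d_i^2-\tilde d_{i+1}^{\,2}\big).$$
Summing, and using $d_i^2-\tilde d_i^{\,2}\le2d_i(d_i-\tilde d_i)$, we obtain
$$\sum_{i=0}^{n-1}\langle g_i,\alpha_i-\theta_i\rangle\le\Xi+\frac\gamma2N_0d_0^2+\gamma\sum_{i=1}^{n-1}\Big[\frac{N_i-N_{i-1}}2d_i^2+N_{i-1}d_i(d_i-\tilde d_i)\Big]. \tag{6.1}$$
Recall that $\ell_i$ is concave, $g_i=D\ell_i(\theta_i)$, and $\log\Lambda=-\sum_i\ell_i(\theta_i)$.

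For (b), take $\alpha_i=\alpha$. Then $d_i\le2R\varepsilon$ and $d_i-\tilde d_i\le|\theta_i-\tilde\theta_i|\le CR\varepsilon/n$. The last bound is trivial for $s=1$ and follows from (2.5) otherwise. The right side of (6.1) is thus at most $\Xi+CR^2\varepsilon^2n/m$. Concavity and $R^2\le\sqrt m$ give (b).

For (c), (2.2) yields
$$\ell_i(\alpha_i)-\ell_i(\theta_i)\le\langle g_i,\alpha_i-\theta_i\rangle-2\gamma d_i^2 .$$
Since $\Pi$ is nonexpansive and fixes $\alpha_i$, Step 1 gives
$$d_i\le\tilde d_i+\frac1n\big(|\varphi_i|+|F_i(Z_i,\tilde\theta_i)-F_i(Z_i,\alpha_i)|\big).$$
By (2.5), the last difference is at most $C\sqrt\varepsilon\,(d_i+|\theta_i-\tilde\theta_i|)\le d_i/2+1/n$. Because $N_{i-1}\le n/m$ and $m\ge1$, the $i$th bracket in (6.1), less $2d_i^2$, is at most
$$-d_i^2+\frac{d_i}m\Big(|\varphi_i|+\frac1n\Big)\le\frac1{4m^2}\Big(|\varphi_i|+\frac1n\Big)^2 .$$
Finally $\theta_0=0$, so $N_0d_0^2\le D^2$. This proves (c). □

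**Lemma 6.2.** *For fixed $p\ge1$, we have $\mathbb E_Q[\Lambda^p;\mathcal T_\rho^c]\le e^{(C-c\rho)\kappa^2}$, with $c$ and $C$ independent of $\rho$.*

*Proof.* By Gronwall's inequality,
$$\max_i|Z_i|\le\frac Cn\max_i\Big|\sum_{j<i}u_j(X_j)\Big| .$$
For each unit vector $q$, the process $\exp\{\varepsilon\sum_{j<i}\langle q,u_j(X_j)\rangle-Ci\varepsilon^2\}$ is a $\mathbb P$-supermartingale. The maximal inequality, applied in the $2d$ coordinate directions, gives $\mathbb P(\mathcal T_\rho^c)\le e^{(C-c\rho)\kappa^2}$.

Lemma 6.1(b) with $\alpha=0$, together with Lemma 6.1(a), gives $\mathbb E_Q\Lambda^{2p-1}\le e^{\kappa^2}$. The result follows from
$$\big(\mathbb E_Q[\Lambda^p;\mathcal T_\rho^c]\big)^2\le\mathbb P(\mathcal T_\rho^c)\,\mathbb E_Q\Lambda^{2p-1}.\qquad\square$$

*Proof of Theorem 3.2.* Fix $\rho$ and $k\ge1$. The functions $Db$ and $A$ are uniformly continuous near $X^0$, and $\max_i\|\Phi_i-\Phi(i/n)\|\to0$. Also $H_c(x,\alpha)=\frac12\langle\alpha,A(x)\alpha\rangle+O(|\alpha|^3)$ uniformly in $x$. Hence, uniformly on $\mathcal T_\rho$ and over $|q|\le k$,
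$$\sum_{i=0}^{n-1}\ell_i(\varepsilon q)=\kappa^2\big(\langle q,Y\rangle-\tfrac12\langle q,\Gamma q\rangle+o(1)\big).$$
Define $J_k$ as in (2.1), with the supremum restricted to $|q|\le k$, and let $V_k=\inf(G+J_k)$. By Lemma 6.1(b),
$$r\le\exp\{\Xi-\kappa^2(V_k-o(1))\}\quad\text{on }\mathcal T_\rho .$$
Since $m=o(\kappa^2)$, Lemmas 6.1(a) and 6.2 give
$$\liminf_{n\to\infty}-\kappa^{-2}\log\mathbb E_Qr^p\ge\min\{pV_k,\ p\inf G+c\rho-C\}.$$
Let $\rho\to\infty$. The functions $G+J_k$ are lower semicontinuous and increase to $G+J$. Their sublevel sets are compact, because $J_k(y)\ge|y|-C$. Therefore $V_k\uparrow V(0,0)$, which completes the proof. □

### 6.2. Small balls

The moderate deviations principle identifies $\mathbb E_Qr$ at best up to a factor $e^{o(\kappa^2)}$. We use the following estimate in its place.

**Lemma 6.3.** *Assume Condition 2.2. There is $C_0$ with the following property. For each $D$ there is $C$ such that every deterministic sequence $\alpha$ with $|\alpha_i|,|h_i|\le D\varepsilon$ satisfies*
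$$-\log\mathbb P\{|Y-h_n/\varepsilon|\le C_0\kappa^{-2}\}\le\mathcal I(\alpha)+Cm+\frac1{m^2}\sum_{i=1}^{n-1}|\psi_i|^2 .$$

*Proof.* We steer the process toward $h$, using the sequence $N_i$ in reverse order. Put
$$M_i=N_{n-i},\qquad e_i=Z_i-h_i,\qquad w_i=ne_i/M_i .$$
Then $|e_i|\le|w_i|/m$ and $M_i-1\le M_{i+1}$. Fix a small $\delta>0$, and let $\tau$ be the first $i$ with $|w_i|>\delta$, or $\infty$ if there is none.

For $i<\min\{\tau,n\}$, choose $\alpha_i'$ so that
$$D_\alpha H_i(Z_i,\alpha_i')=D_\alpha H_i(h_i,\alpha_i)-w_i . \tag{6.2}$$
To see that this is possible, call the right side $z^*$. By (2.3), $|z^*-D_\alpha H_i(Z_i,\alpha_i)|\le C|w_i|$. Since $|Z_i|\le D\varepsilon+\delta\le\lambda_0$, (2.2) shows that $H_i(Z_i,\cdot)-\langle\cdot,z^*\rangle$ has a unique minimizer $\alpha_i'$ on the ball of radius $\lambda_0$, and that $|\alpha_i'-\alpha_i|\le C|w_i|$. For small $\delta$ the minimizer is interior, so it solves (6.2). It depends continuously on $Z_i$. For $i\ge\tau$ put $\alpha_i'=\alpha_i$.

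Let $\mathbb P^\alpha$ and $\mathbb P'$ be the laws that use the tilts $\alpha_i$ and $\alpha_i'$, respectively. Under $\mathbb P'$, for $i<\tau$,
$$M_{i+1}w_{i+1}=(M_i-1)w_i+\zeta_i,$$
where $\zeta_i$ is conditionally centered with conditional second moment at most a constant $C_\zeta$. Since $M_i/M_{i+1}^2\le1/(M_{i+1}-1)$, induction gives
$$\mathbb E'[|w_i|^2;\,i\le\tau]\le\frac{C_\zeta}{M_i-1}. \tag{6.3}$$
The same recursion and (3.1) give
$$\mathbb E'|w_{n\wedge\tau}|^2\le C_\zeta\sum_iM_i^{-2}\le C\varepsilon^2,$$
so $\mathbb P'\{\tau\le n\}\le C\varepsilon^2/\delta^2$. Recall that $M_n=\varepsilon^{-2}$. By (6.3), (3.1) and Markov's inequality, the event
$$B=\Big\{\tau>n,\ \sum_{i=0}^n|w_i|^2\le Cm,\ |w_n|\le C_0\varepsilon\Big\}$$
has $\mathbb P'(B)\ge\frac12$ for suitable $C$ and $C_0$, where $C_0$ depends only on $C_\zeta$.

By Lemma 2.1(a), the relative entropy of the tilt $\alpha_i'$ with respect to the tilt $\alpha_i$ is at most $C|\alpha_i'-\alpha_i|^2$. The chain rule and (6.3) give $\operatorname{KL}(\mathbb P'\|\mathbb P^\alpha)\le Cm$. The inequality
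$$\mathbb P'(B)\log\frac1{\mathbb P^\alpha(B)}\le\operatorname{KL}(\mathbb P'\|\mathbb P^\alpha)+\log2$$
then shows that $\mathbb P^\alpha(B)\ge e^{-Cm}$.

On $B$ we have $|e_n|\le C_0\varepsilon\kappa^{-2}$ and $m^2\sum_i|e_i|^2\le Cm$. We now bound the terms of (4.1). The boundary term is at most $DC_0$, and
$$\langle\psi_i,e_i\rangle\le m^{-2}|\psi_i|^2+m^2|e_i|^2 .$$
By (3.2), $\varepsilon^2|e_i|^s\le m^2t_*^{2-s}|e_i|^s\le m/n+m^2|e_i|^2$, so (4.2) gives $\sum_i|\Delta_i|\le Cm$. Therefore, on $B$,
$$\sum_{i=0}^{n-1}\ell_i(\alpha_i)\le\mathcal I(\alpha)+Cm+m^{-2}\sum_{i=1}^{n-1}|\psi_i|^2 .$$
Since $\mathbb P(B)=\mathbb E^\alpha[e^{-\sum_i\ell_i(\alpha_i)};B]$, the lemma follows. □

### 6.3. Proof of Theorem 3.1

Write $P(y)\doteq\mathbb P\{|Y-y|\le C_0\kappa^{-2}\}$. We first show that for each $\rho\ge1$ there is $C$ such that, for every path in $\mathcal T_\rho$ and every $|y|\le\rho$,
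$$\log\Lambda\le\log P(y)+\Xi+Cm+C\kappa^2|Y-y| . \tag{6.4}$$

Fix the path and $y$, and take $\alpha$ from Lemma 4.1. From now on $\alpha$ is a deterministic sequence. Let $e_i$ refer to the fixed path, and put $\omega_i=\omega(|e_i|)$. We have $|\psi_i|\le2\omega_i$, and (4.3) gives $|\varphi_i|\le3\omega_i$. Lemma 6.1(c) and (4.4) yield
$$\log\Lambda\le-\mathcal I(\alpha)+D\kappa^2|Y-y|+\Xi+C+\sum_{i=1}^{n-1}\big[Cm^{-2}\omega_i^2-|e_i|\omega_i\big].$$
Since $h_n=\varepsilon y$, Lemma 6.3 yields
$$-\mathcal I(\alpha)\le\log P(y)+Cm+4m^{-2}\sum_{i=1}^{n-1}\omega_i^2 . \tag{6.5}$$
Combining these two inequalities and applying Lemma 4.2 to each term proves (6.4). The sequence $\alpha$ does not appear in (6.4), so no measurable selection is needed.

Inequality (6.5) also gives a crude lower bound on $P(y)$. By Lemma 2.1(a), each term of $\mathcal I(\alpha)$ is at most $C|\alpha_i|^2$. Moreover $\omega_i\le L\varepsilon^2$. Using any one path, for instance $Z\equiv0$, we obtain
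$$P(y)\ge e^{-C\kappa^2}\qquad\text{for }|y|\le\rho, \tag{6.6}$$
with $C$ depending on $\rho$.

Next we use the regularity of $G$. If $|y|\le\rho$ and $G(y)<\infty$, apply Definition 2.1 with $t=C_0\kappa^{-2}$. This gives $y'$ with $|y'-y|\le C\kappa^{-2}\le1$ and
$$\mathbb E_Qr=\mathbb Ee^{-\kappa^2G(Y)}\ge e^{-\kappa^2G(y)-C}P(y'). \tag{6.7}$$
Taking $y=y_0$ and using (6.6) on a ball of radius $|y_0|+1$, we find a constant $C_*$ with $\mathbb E_Qr\ge e^{-C_*\kappa^2}$.

Since $G$ is bounded below, Lemma 6.2 now lets us fix $\rho$ so large that
$$\mathbb E_Q[r^p;\mathcal T_\rho^c]\le e^{-pC_*\kappa^2}\le(\mathbb E_Qr)^p .$$

Consider a path in $\mathcal T_\rho$, so that $|Y|\le\rho$. If $G(Y)=\infty$ then $r=0$. Otherwise, apply (6.7) at the observed value of $Y$, and apply (6.4) with radius $\rho+1$ at the resulting point $y'$. This gives the pathwise bound
$$r\le e^{\Xi+Cm}\,\mathbb E_Qr\qquad\text{on }\mathcal T_\rho .$$
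By Lemma 6.1(a),
$$\mathbb E_Qr^p\le\big(1+e^{Cpm}\,\mathbb E_Qe^{p\Xi}\big)(\mathbb E_Qr)^p\le e^{Cm}(\mathbb E_Qr)^p .$$
Only finitely many constants and thresholds were chosen, each depending only on the quantities listed in the theorem. □
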